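# Short Proofs of the First Runtime Bounds for Ant Colony Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gutjahr analyzed two ant colony optimization (ACO) algorithms, GBAS/lb and Ant System, with one ant on the chain construction graph for OneMax-type functions of $m$ bits. We give short, self-contained proofs of his runtime results by following the *odds* of the two arcs at each position. For GBAS/lb with evaporation rate $1-a/m$, lower pheromone bound $a/m^2$ and $m\ge 2a$, the expected runtime is at most $1+(e^{2a}/a)\,mH_m$, about half the original bound. For Ant System, let the fitness range from $c>0$ to $M=m+c$, and let all pheromone values start at $M/2$. The differential equation describing slow evaporation then reaches expected relative fitness $1-\epsilon\ge 1/2$ at a time between $m/2+c$ and $M$ times $\log((1-\epsilon)/\epsilon)$. For fixed $m$ and bounded time, convergence to this equation follows from one telescoping sum, which replaces Norman's theorem. We also bound Ant System directly: if its evaporation rate satisfies $\rho\le \epsilon c/(16M^2)$, then $(2M/\rho)\log(2/\epsilon)$ iterations suffice for expected relative fitness $1-\epsilon$.

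## 1 Introduction

Ant colony optimization, which goes back to Dorigo, Maniezzo and Colorni [3], builds solutions by random walks and learns from them by changing the weights of the arcs. Dorigo and Blum [2] asked for runtime results on ACO comparable to those known for the (1+1) evolutionary algorithm (EA) [4]. Gutjahr [8] gave one of the first answers. His main theorem is an $O(m\log m)$ bound for GBAS/lb on OneMax. For Ant System (AS), he showed that the algorithm approaches a deterministic process as the evaporation rate tends to zero, and he bounded the time that this process needs.

Later work on best-so-far reinforcement covers wider parameter ranges. Gutjahr and Sebastiani [9] and Neumann, Sudholt and Witt [14] combine fitness levels with the time the pheromone needs to reach its bounds. Kötzing et al. [13] improve the OneMax bound for MAX-MIN ant systems by following the sum of the pheromone values. These methods rely on a best-so-far solution and do not apply to AS, for which we know of no proof of the results of [8] other than the original one.

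The present article proves the results for both algorithms by working with the quotient of the two pheromone values at a position.

- **GBAS/lb.** The odds of deviating from the best path lie between $a/m$ and $2a/m$. This one observation replaces the separate estimates in [8] for changing and for keeping a bit. The final summation is the usual fitness-level argument [4], so here we shorten the known proof without changing its principle.
- **The deterministic process.** The logarithm of the odds grows at the reciprocal of the total pheromone at a position. Both time bounds can be read off from this. The reduction by symmetry, the changes of variables, the logistic equation and the two comparison equations of [8] are not needed.
- **Convergence.** In [8], this step rests on a theorem of Norman [15], whose four hypotheses are then verified. We prove it from a single Taylor estimate.
- **AS itself.** For small evaporation rates, the odds of a wrong move form a supermartingale until a suitable stopping time. This gives a runtime bound without any differential equation or limit.

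The ingredients have precedents. Kergaßner, Keszocze and Wanka [12] express transition probabilities by a pheromone ratio for an algorithm with only two pheromone values. Differentiating a quotient of weights is standard for replicator equations [11], and the identity we use occurs in an equivalent form in [8], where only its sign is exploited. The telescoping sum is the usual device for weak errors of numerical schemes and mean-field limits [16, 5]. Quotients of weights serve as supermartingales in Beggs's analysis of reinforcement learning [1].

Sections 2 and 3 fix the algorithmic framework and the test problems. Section 4 treats GBAS/lb, section 5 treats AS, and section 6 concludes. The proofs are collected in the Appendix.

## 2 Common Structure of the Two ACO Algorithms

Both algorithms maintain a *pheromone value* on each arc of a directed construction graph. Throughout, there is one ant, as in the results of [8]. Iteration $n=0,1,\dots$ consists of three steps:

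1. The ant walks through the graph from the start node, choosing among the outgoing arcs with probabilities proportional to their pheromone values.
2. The solution $X_n$ encoded by the walk is evaluated.
3. The pheromone vector $\tau(n)$ is updated to $\tau(n+1)$.

The algorithms differ in the initial values and in step 3. The update depends on an evaporation rate $\rho\in(0,1)$. Runtime is the number of function evaluations, which equals the number of iterations.

## 3 Test Problems

For $x^*\in\{0,1\}^m$ and $c\ge0$, the task is to maximize

$$f(x)=m+c-d_H(x,x^*),\qquad x\in\{0,1\}^m, \tag{1}$$

where $d_H$ is the Hamming distance. We write $M=m+c$ for the maximum. The *relative fitness* of $x$ is $(f(x)-c)/m$, the fraction of correct bits.

The construction graph is the *chain* [7]. At each position $i=1,\dots,m$, it offers one arc for each value of $x_i$, after which the two branches rejoin. Let $u_i$ and $w_i$ be the pheromone values on the arcs for the correct and the wrong value, respectively, and put

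$$z_i=u_i+w_i,\qquad p_i=u_i/z_i .$$

Given $\tau=(u_i,w_i)_{i\le m}$, the ant chooses its bits independently, and bit $i$ is correct with probability $p_i$. Its expected relative fitness is therefore the mean of the $p_i$. We identify a walk with its bit string.

## 4 GBAS with Lower Pheromone Bound

### 4.1 The Algorithm

GBAS/lb [6, 8] starts with the value $1/(2m)$ on each of the $2m$ arcs. Let $y$ be the best walk found so far, including the current iteration. The update replaces the value $\sigma$ on an arc by

$$\begin{cases}\max\big((1-\rho)\sigma+\rho/m,\ \tau_{min}\big) & \text{if the arc lies on } y,\\ \max\big((1-\rho)\sigma,\ \tau_{min}\big) & \text{otherwise.}\end{cases} \tag{2}$$

### 4.2 Complexity Analysis

Let $H_m=1+1/2+\dots+1/m$.

**Theorem 4.1.** Let $a>0$, $m\ge2a$, $\rho=1-a/m$ and $\tau_{min}=a/m^2$. For every problem (1), the expected number of evaluations until GBAS/lb on the chain has found $x^*$ is at most

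$$1+\frac{e^{2a}}{a}\,mH_m\ \le\ \frac{2e^{2a}}{a}\,mH_m .$$

The right-hand side is the bound of [8, Theorem 4.1], and the hypotheses are the same.

## 5 Ant System

### 5.1 AS and ACDP

In this section, $c>0$, as in the corresponding results of [8]. Let $U(x)$ be the vector with entry $f(x)$ on the arcs of the walk $x$ and entry $0$ on the other arcs. The update of AS is

$$\tau(n+1)=(1-\rho)\,\tau(n)+\rho\,U(X_n). \tag{3}$$

Let $F(\tau)$ be the expectation of $U(X)$ for a walk $X$ drawn under $\tau$. The *associated continuous deterministic process* (ACDP) [7] is the solution $\bar\tau(t)$ of

$$\dot{\bar\tau}=F(\bar\tau)-\bar\tau. \tag{4}$$

Iteration $n$ corresponds to time $t=n\rho$.

Write $\mu=c+\sum_j p_j$ for the expected fitness. By independence, the expected fitness is $\mu-p_i+1$ given that bit $i$ is correct, and $\mu-p_i$ given that it is wrong. Hence (4) reads

$$\dot u_i=u_i\left(\frac{\mu-p_i+1}{z_i}-1\right),\qquad \dot w_i=w_i\left(\frac{\mu-p_i}{z_i}-1\right). \tag{5}$$

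The right-hand sides are smooth on the open set $\Omega$ where all $z_i>0$. Adding the two equations gives $\dot z_i=\mu-z_i$, so

$$z_i(t)=e^{-t}z_i(0)+\int_0^t e^{s-t}\mu(s)\,ds \tag{6}$$

is a weighted mean of $z_i(0)$ and earlier values of $\mu$.

Neither process leaves the compact convex set

$$K=\{\tau\ge0 : c\le z_i\le M \text{ for all } i\}\subset\Omega.$$

For AS, this holds because every $U(x)$ lies in $K$. For the ACDP, (5) preserves the sign of each coordinate, so $c\le\mu\le M$, and (6) keeps $z_i$ in $[c,M]$. In particular, (4) has a unique solution for all $t\ge0$ from each point of $K$.

### 5.2 Convergence of AS to ACDP

**Proposition 5.1.** Fix a problem (1) with $c>0$, a number $T>0$ and a smooth function $\psi$ on $\Omega$. If $\tau(0)=\bar\tau(0)\in K$, then

$$E\,\psi(\tau(n))=\psi(\bar\tau(n\rho))+O(\rho),$$

uniformly in the initial vector and in $n\le T/\rho$. In particular, with the same uniformity,

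$$E\,\tau(n)-\bar\tau(n\rho)=O(\rho),\qquad E\,\|\tau(n)-E\,\tau(n)\|^2=O(\rho). \tag{7}$$

The two estimates (7) are the convergence assertion of [8, Proposition 5.2]. As there, the constants may depend on $m$, $c$ and $T$.

### 5.3 Complexity Analysis

Following [8], we now start all pheromone values at $M/2$.

**Proposition 5.2.** For a problem (1) with $c>0$ and for $0<\epsilon\le1/2$, let $t_\epsilon$ be the first time at which the expected relative fitness in the ACDP reaches $1-\epsilon$. Then

$$\left(\frac m2+c\right)\log\frac{1-\epsilon}{\epsilon}\ \le\ t_\epsilon\ \le\ (m+c)\log\frac{1-\epsilon}{\epsilon}.$$

This implies [8, Proposition 5.3], where the two factors are $m/2$ and $2(m+c)$. The condition $\epsilon\le1/2$ is implicit there, since the process starts at expected relative fitness $1/2$.

**Remark 1.** If the expected relative fitness is at least $1-\epsilon_0/m$, the expected number of wrong bits is at most $\epsilon_0$. The ant then produces $x^*$ with probability at least $1-\epsilon_0$. For fixed $c$ and $\epsilon_0$, the ACDP reaches this level in time $\Theta(m\log m)$.

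Proposition 5.1 does not say how small $\rho$ must be for a given $m$. The next result gives an explicit range, and its proof uses neither proposition.

**Theorem 5.1.** Consider AS on the chain for a problem (1) with $c>0$ and initial pheromone values $M/2$. For all $\rho\in(0,1)$ and $n\ge0$, the expected relative fitness of $X_n$ is at least

$$1-\exp\left(-\frac{\rho n}{2M}\right)-\frac{8\rho M^2}{c}.$$

In particular, for $0<\epsilon<1$, it is at least $1-\epsilon$ whenever $\rho\le\epsilon c/(16M^2)$ and $n\ge(2M/\rho)\log(2/\epsilon)$.

**Remark 2.** This proves the upper bound $O((m/\rho)\log(1/\epsilon))$ predicted in [8], for fixed $c$ and the stated range of $\rho$. The remarks in [8] also suggest, heuristically, that $\rho$ may be kept independent of $m$, which would give $O(m\log m)$ evaluations for AS itself. That suggestion is not proved there, and we do not claim it.

## 6 Conclusions

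The runtime results of [8] follow from elementary facts about the odds at a single position. In GBAS/lb, the odds are confined to an interval whose endpoints differ by a factor of two. In the ACDP, their logarithm grows at a rate that is known up to a factor of two. In AS with small $\rho$, the odds of a wrong move contract in expectation as long as the correct arc retains enough pheromone.

Two questions remain. We have not tried to find the largest $\rho$ for which a bound like that of Theorem 5.1 holds. It would also be of interest to know how far the direct argument extends beyond linear fitness functions, where the gain from a correct bit depends on the other bits.

## APPENDIX

**Proof of Theorem 4.1.** Put $q=a/m\le1/2$ and measure pheromone in units of $1/m$. Then (2) sends $\sigma$ to $q\sigma+1-q$ on the best walk $y$ and to $\max(q\sigma,q)$ off it, so no value ever exceeds $1$. After each update, an arc off $y$ therefore carries exactly $q$, and an arc on $y$ carries between $1/2$ and $1$. Thus the odds $r_i$ of deviating from $y$ at position $i$ lie in $[q,2q]$, and the walk that deviates only at $i$ has probability

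$$\frac{r_i}{\prod_j(1+r_j)}\ \ge\ q\,e^{-2qm}=\frac{a}{me^{2a}}=:\delta .$$

If $y$ has $d\ge1$ wrong bits, then $d$ of these walks improve on it. So $d$, which never increases, drops with probability at least $d\delta$ whatever the past, and at most $1/(d\delta)$ iterations are spent at this value in expectation. Summing over $d$ and adding the first iteration gives $1+H_m/\delta$. This is at most $2H_m/\delta$, since $\delta\le1$. □

**Proof of Proposition 5.1.** Let $g_t:K\to K$ be the flow of (4), and put $\psi_t=\psi\circ g_t$. The flow of a smooth vector field is smooth in time and initial point on its open domain of definition [10, Chapter V]. By compactness, the first and second derivatives of $\psi_t$ are therefore bounded on $K$, uniformly in $0\le t\le T$.

Let $\tau'$ be the result of one step (3) from $\tau\in K$. Both $\tau'$ and $g_\rho(\tau)$ lie in the convex set $K$, within $O(\rho)$ of $\tau$, and

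$$E\,\tau'=\tau+\rho\,(F(\tau)-\tau)=g_\rho(\tau)+O(\rho^2).$$

Taylor's formula at $g_\rho(\tau)$ gives, uniformly in $\tau$ and $t\le T$,

$$E\,\psi_t(\tau')=\psi_t(g_\rho(\tau))+O(\rho^2)=\psi_{t+\rho}(\tau)+O(\rho^2).$$

Consecutive terms of the sequence $E\,\psi_{(n-k)\rho}(\tau(k))$, $k=0,\dots,n$, thus differ by $O(\rho^2)$. The first term is $\psi(\bar\tau(n\rho))$, the last is $E\,\psi(\tau(n))$, and there are $n\le T/\rho$ steps. This proves the first assertion.

Taking for $\psi$ the coordinates gives the first part of (7). Taking $\psi=\|\cdot\|^2$ then gives $E\|\tau(n)\|^2-\|E\,\tau(n)\|^2=O(\rho)$, which is the second part. □

**Proof of Proposition 5.2.** By (5),

$$\frac{d}{dt}\log\frac{u_i}{w_i}=\frac{\dot u_i}{u_i}-\frac{\dot w_i}{w_i}=\frac1{z_i}.$$

Hence each $p_i$ increases from $1/2$, and $\mu$ stays in $[m/2+c,\,M]$. By (6) and $z_i(0)=M$, so does $z_i$. Integration yields

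$$\frac tM\ \le\ \log\frac{p_i(t)}{1-p_i(t)}\ \le\ \frac{t}{m/2+c}.$$

With $L=\log((1-\epsilon)/\epsilon)$, every $p_i$ is therefore below $1-\epsilon$ for $t<(m/2+c)L$, and at least $1-\epsilon$ for $t\ge ML$. The same holds for their mean, the expected relative fitness. □

**Proof of Theorem 5.1.** For $\rho>1/2$ the bound is negative, so assume $\rho\le1/2$. Then $h=\rho/(1-\rho)$ lies in $[\rho,2\rho]$. Fix a position, drop its index, and let $R=w/u$ be the odds of a wrong move. Apart from the common factor $1-\rho$, the update (3) adds $h f(X_n)$ to the chosen arc.

Condition on the past and on the ant's moves at all other positions. The fitness is then $b$ after a wrong move and $b+1\le M$ after a correct one, for some fixed $b$. The new odds are

$$R'=\frac{R}{1+h(b+1)/u}\ \text{ with probability } \frac uz,\qquad R'=R+\frac{hb}{u}\ \text{ with probability } \frac wz .$$

Since $1/(1+s)\le1-s+s^2$ for $s\ge0$,

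$$E\,R'-R\ \le\ \frac{hR}{z}\left(-(b+1)+\frac{h(b+1)^2}{u}+b\right)\ \le\ -\frac{hR}{z}\left(1-\frac{hM^2}{u}\right).$$

As $z\le M$, we get $E\,R'\le(1-\rho/(2M))\,R$ whenever $u\ge2hM^2$.

Let $\nu$ be the first $n$ with $u(n)<2hM^2$, and let $I$ denote the indicator function. Starting from $R_0=1$, induction on $n$ gives

$$E\big(R_n\,I(\nu>n)\big)\le e^{-\rho n/(2M)},\qquad E\,R_{\min(n,\nu)}\le1 .$$

At time $\nu$ we have $1+R=z/u>c/(2hM^2)$. Markov's inequality for $1+R_{\min(n,\nu)}$ therefore yields

$$\Pr\{\nu\le n\}\le 4hM^2/c\le8\rho M^2/c .$$

Finally, $w/z\le\min(R,1)$, so the chosen bit of $X_n$ is wrong with probability at most

$$E\big(R_n\,I(\nu>n)\big)+\Pr\{\nu\le n\}\ \le\ e^{-\rho n/(2M)}+8\rho M^2/c .$$

Averaging over the positions proves the bound. Under the stated conditions on $\rho$ and $n$, each of the two terms is at most $\epsilon/2$. □
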